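# A SHORT PROOF OF STRONG CONVERGENCE FOR A SELF ADAPTIVE METHOD FOR SPLIT BILEVEL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the strong convergence theorem of Akutsah, Narain, Kasali, Oyewole and Mebawondu for an inertial projection and contraction method in Hilbert spaces. The assumptions on the problem are theirs. It has a solution, both operators are Lipschitz continuous, the upper one is strongly monotone, the lower one is pseudomonotone with weakly lower semicontinuous norm, and the split constraint is given by a demiclosed directed mapping. The proof needs no contraction estimate, no preliminary bound on the iterates and no lemma on real sequences. One stepsize rule in the original statement is printed without the squares that its proof uses. Our theorem covers the corrected rule in full. It also covers the printed rule when the linear operator has norm at most 2, and we show that the printed rule can diverge for every larger norm.

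*Key words and phrases:* Split bilevel variational inequality; Pseudomonotone operator; Projection and contraction method; Hybrid steepest descent; Strong convergence.

2010 *Mathematics Subject Classification.* 47H09, 47J20, 47J25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. For $F_1:H_1\to H_1$, write
$$VI(F_1,C)=\{x^*\in C:\ \langle F_1x^*,x-x^*\rangle\ge0\ \ \forall\,x\in C\}.$$
Censor, Gibali and Reich [5] coupled two variational inequalities through a linear operator, and Maingé [9] used a second variational inequality to select among the solutions of the first. Both features appear in the Split Bilevel Variational Inequality Problem studied by Minh, Van and Anh [11]. Its further data are an operator $F_2:H_1\to H_1$, a bounded linear operator $A$ from $H_1$ to a real Hilbert space $H_2$, and a mapping $T:H_2\to H_2$. With
$$\Gamma=\{x\in VI(F_1,C):\ TAx=Ax\},$$
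the problem is to find
$$p\in\Gamma\quad\text{such that}\quad\langle F_2p,x-p\rangle\ge0\ \ \forall\,x\in\Gamma.\tag{1.1}$$

Akutsah et al. [1] proposed a method for (1.1) that uses neither $\|A\|$ nor any Lipschitz constant. After an inertial step, it takes a step for the split constraint with a stepsize of the type in [8]. It then takes a projection and contraction step [7] with an adaptive stepsize of the type in [18], and a hybrid steepest descent step [17]. The main result [1, Theorem 4.5] asserts that the iterates converge strongly to the solution.

**Remark 1.1.** Besides estimating one iteration and identifying weak limits, the proof in [1] has three further stages:

1. a contraction estimate for the step involving $F_2$;
2. an induction showing that the iterates are bounded;
3. a recursion for the squared error, resolved by a lemma on real sequences due to Saejung and Yotkaew [13].

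**Remark 1.2.** There are general convergence theorems for viscosity and hybrid steepest descent methods with quasi-nonexpansive operators; see [2, 4, 6]. Reducing the problem to one of them would only move the work into its proof. Recent papers prove their own sequence lemmas: see Barros et al. [3, Lemma 3.1] for Halpern's iteration in $\mathbb R^n$, and Sulaver [15, Lemmas 2.1 and 2.2] for a viscosity method for monotone equilibrium problems. Sulaver's argument is the shortest of this kind that we know, and the closest to ours. It too starts from a contraction, proves boundedness, and then applies a sequence lemma.

We show that all three stages of Remark 1.1 can be omitted. Under Assumption 3.1 and the stepsize rule (3.2) below, we prove directly that for each $\delta>0$,
$$\|x_{n+1}-p\|\le\max\Big\{\delta,\ \|x_n-p\|-\frac{\sigma\delta}{4}\beta_n\Big\}\quad\text{for all large }n.\tag{1.2}$$
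Here $\sigma$ is the modulus of strong monotonicity of $F_2$ and $\sum\beta_n=\infty$, so convergence follows at once.

The idea is to count the steepest descent displacement as part of the residual, and to use strong monotonicity at the new iterate $x_{n+1}$. At the indices where (1.2) fails, this produces one inequality, (4.9). That inequality bounds the iterates, sends the residual to zero, and gives a contradiction in the weak limit. We also shorten the identification of weak limits.

Several ingredients are borrowed. Looking only at indices where the error fails to decrease enough is the idea behind [10, 13], and [15] also uses the fact that the squared residual is then of the order of the stepsize. Alternatives like (1.2) are familiar from subgradient methods [14], as is the small ball used in Lemma 4.2. That lemma reworks the arguments of Minty [12] and Vuong [16]. The individual estimates in Lemma 4.1 are standard. Our contribution is the arrangement that makes the three stages unnecessary. No result from these papers is assumed.

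Section 2 recalls the definitions. Section 3 states the algorithm and compares it with the text of [1]. Section 4 contains the whole proof. Section 5 shows that a misprint in [1] has to be corrected, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\operatorname{Fix}(T)$ for the set of fixed points of $T$.

**Definition 2.1.** An operator $F$ on a real Hilbert space $H$ is

(a) *$L$-Lipschitz continuous* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$, and *nonexpansive* if this holds with $L=1$;

(b) *$\sigma$-strongly monotone*, where $\sigma>0$, if $\langle Fx-Fy,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in H$;

(c) *pseudomonotone* if, for all $x,y\in H$, $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$.

**Definition 2.2.** A mapping $T:H\to H$ is

(a) *directed* if $\langle q-Tx,x-Tx\rangle\le0$, or equivalently
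$$\langle x-Tx,x-q\rangle\ge\|x-Tx\|^2,\tag{2.1}$$
for all $x\in H$ and $q\in\operatorname{Fix}(T)$;

(b) *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in\operatorname{Fix}(T)$.

We use only textbook facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The metric projection onto $C$ satisfies
$$\langle y-P_Cy,\ P_Cy-x\rangle\ge0\qquad\forall\,y\in H_1,\ x\in C.\tag{2.2}$$

## 3. THE ALGORITHM

**Assumption 3.1. Condition A.**

1. $C$ is a nonempty closed convex subset of $H_1$, and each $S_n:H_1\to H_1$ is nonexpansive.
2. $A:H_1\to H_2$ is bounded and linear, and $T:H_2\to H_2$ is directed and demiclosed at zero.
3. $F_1:H_1\to H_1$ is pseudomonotone and $L_1$-Lipschitz continuous, and
$$\{q_n\}\subset C,\ \ q_n\rightharpoonup q\quad\Longrightarrow\quad\|F_1q\|\le\liminf_{n\to\infty}\|F_1q_n\|.\tag{3.1}$$
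4. $F_2:H_1\to H_1$ is $\sigma$-strongly monotone and $L_2$-Lipschitz continuous.
5. The solution set $\Omega$ of (1.1) is nonempty.

**Condition B.**

1. $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
2. $\epsilon_n>0$ and $\epsilon_n/\beta_n\to0$.
3. $0\le\alpha_n\le1-a$ for some $a\in(0,1)$.
4. $\mu\in(0,1)$, $\lambda_1>0$, $\gamma>0$ and $\kappa\in(0,2)$.

**Algorithm 3.2.** Start from any $x_0,x_1\in H_1$. For $n\ge1$, take $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 1.** Put
$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\qquad r_n=Aw_n-TAw_n,\qquad y_n=w_n-\gamma_nA^*r_n,$$
where
$$\gamma_n\ge\gamma\qquad\text{and}\qquad\gamma_n\|A^*r_n\|^2\le\kappa\|r_n\|^2.\tag{3.2}$$

**Step 2.** Put
$$z_n=P_C(y_n-\lambda_nF_1y_n),\qquad b_n=y_n-z_n-\lambda_n(F_1y_n-F_1z_n),\qquad v_n=y_n-\eta_nb_n,$$
where $\eta_n=\langle y_n-z_n,b_n\rangle/\|b_n\|^2$ if $b_n\ne0$, and $\eta_n=0$ otherwise. Update
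$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\mu\|y_n-z_n\|}{\|F_1y_n-F_1z_n\|}\Big\}&\text{if }F_1y_n\ne F_1z_n,\\[2mm]\lambda_n&\text{otherwise.}\end{cases}\tag{3.3}$$

**Step 3.** Put
$$u_n=\alpha_ny_n+(1-\alpha_n)v_n,\qquad x_{n+1}=u_n-\beta_nF_2v_n.$$

**Remark 3.1.** We compare this with [1, Assumption 3.1 and Algorithm 3.2].

1. The letters $\alpha$ and $\gamma_n$ each have two meanings in [1], so we have introduced $\sigma$ and $\eta_n$. As in the analysis given there, we read $F$ in [1, (3.9)] as $F_2$, $S$ in [1, (1.8)] as $T$, and $\epsilon_n$ as a positive real number. Condition A is then that of [1]. Our conditions on $\theta_n$ and $\alpha_n$ are weaker.

2. If $r_n=0$, the value of $\gamma_n$ has no effect. For $r_n\ne0$ and a fixed $\varepsilon>0$, the rule printed in [1, (3.4)] is
$$\varepsilon<\gamma_n<\frac{\|r_n\|}{\|A^*r_n\|}-\varepsilon,\tag{3.4}$$
whereas the estimate [1, (4.4)] uses
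$$\varepsilon<\gamma_n<\frac{\|r_n\|^2}{\|A^*r_n\|^2}-\varepsilon.\tag{3.5}$$
Rule (3.5) implies (3.2) with $\gamma=\varepsilon$ and $\kappa=1$.

3. If $\|A\|\le2$, the printed rule (3.4) also implies (3.2). Indeed, $t=\|A^*r_n\|/\|r_n\|\le2$, so $\gamma_nt^2\le t-\varepsilon t^2\le\max\{1,2-\varepsilon\}$. For larger norms, the statement with (3.4) is false, by Example 5.1.

4. The contraction estimate [1, (4.13)] is used with a constant that is positive only if $L_2^2<2\sigma$. This is not among the stated hypotheses, and we do not need it.

## 4. CONVERGENCE ANALYSIS

Throughout this section, Assumption 3.1 holds and the sequences come from Algorithm 3.2. Fix $p\in\Omega$, and define the error and the residual by
$$d_n=\|x_n-p\|,\qquad s_n=\big(\gamma_n\|r_n\|^2+\|y_n-v_n\|^2+\|u_n-x_{n+1}\|^2\big)^{1/2}.$$
Since $y_n-\lambda_nF_1y_n-z_n=b_n-\lambda_nF_1z_n$, inequality (2.2) gives
$$\lambda_n\langle F_1z_n,z_n-x\rangle\le\langle b_n,z_n-x\rangle\qquad\forall\,x\in C.\tag{4.1}$$

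**Lemma 4.1.** *There are constants $c,M>0$ such that, for all large $n$,*
$$d_{n+1}^2+cs_n^2+2\beta_n\langle F_2v_n,x_{n+1}-p\rangle\le(d_n+\epsilon_n)^2\tag{4.2}$$
*and*
$$\max\Big\{\|r_n\|,\ \frac{\|b_n\|}{\lambda_n},\ \|w_n-x_{n+1}\|,\ \|z_n-x_{n+1}\|,\ \|v_n-x_{n+1}\|\Big\}\le Ms_n.\tag{4.3}$$

*Proof.* By (3.3), $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L_1\}>0$. Hence $\lambda_n/\lambda_{n+1}\to1$. Fix $\nu\in(\mu,1)$. For large $n$,
$$\|b_n-(y_n-z_n)\|\le\frac{\mu\lambda_n}{\lambda_{n+1}}\|y_n-z_n\|\le\nu\|y_n-z_n\|.$$
Squaring gives $\|b_n\|^2\le2\langle y_n-z_n,b_n\rangle$, so $\eta_n\ge\frac12$ unless $b_n=0$. This and the triangle inequality yield
$$(1-\nu)\|y_n-z_n\|\le\|b_n\|\le2\|y_n-v_n\|\le2s_n.$$
By (3.2), we have $\gamma\|r_n\|^2\le s_n^2$ and $\|w_n-y_n\|^2\le\kappa\gamma_n\|r_n\|^2\le\kappa s_n^2$. Each of $y_n$, $v_n$ and $x_{n+1}$ is within $s_n$ of $u_n$. These bounds prove (4.3).

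For (4.2), we follow the three steps of the algorithm. By (2.1),
$$\langle A^*r_n,w_n-p\rangle=\langle r_n,Aw_n-Ap\rangle\ge\|r_n\|^2.$$
Expanding the square and using (3.2), we get
$$\|y_n-p\|^2\le\|w_n-p\|^2-(2-\kappa)\gamma_n\|r_n\|^2.\tag{4.4}$$

Since $p\in VI(F_1,C)$ and $z_n\in C$, pseudomonotonicity gives $\langle F_1z_n,z_n-p\rangle\ge0$. So (4.1) with $x=p$ gives
$$\langle b_n,y_n-p\rangle\ge\langle b_n,y_n-z_n\rangle=\eta_n\|b_n\|^2.$$
As $\eta_n\ge0$, it follows that $\|v_n-p\|^2\le\|y_n-p\|^2-\|y_n-v_n\|^2$. By convexity of the squared norm,
$$\|u_n-p\|^2\le\|y_n-p\|^2-a\|y_n-v_n\|^2.\tag{4.5}$$

Finally, $u_n-x_{n+1}=\beta_nF_2v_n$, so
$$d_{n+1}^2+\|u_n-x_{n+1}\|^2+2\beta_n\langle F_2v_n,x_{n+1}-p\rangle=\|u_n-p\|^2.\tag{4.6}$$
Add (4.4), (4.5) and (4.6), and note that $\|w_n-p\|\le d_n+\epsilon_n$ because $S_n$ is nonexpansive. This gives (4.2) with $c=\min\{2-\kappa,a\}$. ∎

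**Lemma 4.2.** *If $s_n\to0$ and $x_{n+1}\rightharpoonup x^*$ along an infinite set of indices, then $x^*\in\Gamma$.*

*Proof.* We work along this set of indices. By (4.3), $r_n\to0$, $b_n/\lambda_n\to0$, $Aw_n\rightharpoonup Ax^*$ and $z_n\rightharpoonup x^*$. Thus $Ax^*\in\operatorname{Fix}(T)$ and $x^*\in C$.

Suppose that $\langle F_1x^*,x-x^*\rangle<0$ for some $x\in C$. By continuity, a point $q\ne x^*$ of the segment $[x^*,x]$ close enough to $x^*$ satisfies $\langle F_1q,q-x^*\rangle<0$. Now $F_1$ is continuous at $q$, and $\{z_n\}$ is bounded with weak limit $x^*$. So there is $t>0$ such that, for all large $n$,
$$\langle F_1(q+h),\,q+h-z_n\rangle<0\qquad\text{whenever }\|h\|\le t.$$
By pseudomonotonicity, $\langle F_1z_n,q+h-z_n\rangle<0$ for the same $n$ and $h$. Taking the supremum over $h$ and using (4.1), we obtain
$$t\|F_1z_n\|\le\langle F_1z_n,z_n-q\rangle\le\langle b_n/\lambda_n,\,z_n-q\rangle\to0.$$
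Hence $F_1x^*=0$ by (3.1), contrary to the choice of $x$. ∎

**Theorem 4.3.** *Under Assumption 3.1, the set $\Omega$ consists of a single point $p$, and every sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to $p$. In particular, the limit satisfies $\|p\|=\min\{\|x\|:x\in\Omega\}$.*

*Proof.* Fix $\delta>0$. We claim that, for all large $n$,
$$d_{n+1}\le\max\Big\{\delta,\ d_n-\frac{\sigma\delta}{4}\beta_n\Big\}.\tag{4.7}$$
Suppose that this fails on an infinite set $J$, and let $n\in J$ be large. Then $d_{n+1}>\delta$ and, since $\epsilon_n/\beta_n\to0$ and $\beta_n\to0$,
$$(d_n+\epsilon_n)^2\le\Big(d_{n+1}+\frac{\sigma\delta}{3}\beta_n\Big)^2\le\Big(1+\frac{\sigma\beta_n}{3}\Big)^2d_{n+1}^2\le(1+\sigma\beta_n)d_{n+1}^2.$$
Strong monotonicity and Lipschitz continuity of $F_2$, together with (4.3), give
$$\langle F_2v_n,x_{n+1}-p\rangle\ge\langle F_2p,x_{n+1}-p\rangle+\sigma d_{n+1}^2-L_2Ms_nd_{n+1}.$$
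Insert both bounds in (4.2) and divide by $\beta_n$:
$$\sigma d_{n+1}^2+\frac{c}{\beta_n}s_n^2-2L_2Ms_nd_{n+1}\le2\langle F_2p,p-x_{n+1}\rangle.\tag{4.8}$$
Once $4L_2^2M^2\beta_n\le\sigma c$, the arithmetic-geometric mean inequality shows that the subtracted term is at most half the sum of the first two. Therefore, for all large $n\in J$,
$$\sigma d_{n+1}^2+\frac{c}{\beta_n}s_n^2\le4\langle F_2p,p-x_{n+1}\rangle.\tag{4.9}$$

The right side is at most $4\|F_2p\|d_{n+1}$. So along $J$ we eventually have $d_{n+1}\le4\|F_2p\|/\sigma$, and then $s_n^2=O(\beta_n)\to0$. Pass to an infinite subset of $J$ along which $x_{n+1}\rightharpoonup x^*$. By Lemma 4.2, $x^*\in\Gamma$. Now (4.9) and (1.1) give
$$\sigma\delta^2\le4\langle F_2p,p-x^*\rangle\le0,$$
a contradiction.

Thus (4.7) holds for all $n\ge N$, say. Iterating it gives
$$d_m\le\max\Big\{\delta,\ d_N-\frac{\sigma\delta}{4}\sum_{n=N}^{m-1}\beta_n\Big\}\qquad(m>N).$$
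The right side equals $\delta$ for large $m$, because $\sum\beta_n=\infty$. As $\delta$ was arbitrary, $x_n\to p$. As $p\in\Omega$ was also arbitrary, $\Omega=\{p\}$. ∎

By Remark 3.1, Theorem 4.3 contains [1, Theorem 4.5] with the rule (3.5) for every $A$, and with the printed rule (3.4) whenever $\|A\|\le2$.

## 5. AN EXAMPLE

The bound $\|A\|\le2$ for the printed rule cannot be improved.

**Example 5.1.** Let $\ell>2$, and take
$$H_1=H_2=C=\mathbb R,\qquad Ax=\ell x,\qquad T=F_1=0,\qquad F_2=S_n=I.$$
Condition A holds, with $\Gamma=\Omega=\{0\}$. Choose $\theta_n=0$, $\alpha_n=\frac12$, $\beta_n=\frac1{n+1}$ and $x_0=x_1=1$. Let $\gamma_n=g$ for a constant $g\in(2/\ell^2,1/\ell)$.

The quotient in (3.4) equals $1/\ell$, so (3.4) holds for small $\varepsilon$. We have $b_n=0$ and $v_n=z_n=y_n=(1-g\ell^2)x_n$. Hence
$$x_{n+1}=\frac{n}{n+1}(1-g\ell^2)x_n,\qquad\text{that is,}\qquad x_n=\frac{(1-g\ell^2)^{n-1}}{n}.$$
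Since $g\ell^2>2$, we get $|x_n|\to\infty$.

## 6. CONCLUSION

With the squares restored in its stepsize rule, the convergence theorem of [1] follows from an estimate for one iteration, a short argument on weak limits, and inequality (4.9). Boundedness is needed only at the indices where (4.7) fails, and there (4.9) supplies it. The same proof allows the wider range of stepsizes (3.2) and requires no relation between the two constants of $F_2$.

## REFERENCES

[1] F. AKUTSAH, O. K. NARAIN, F. A. KASALI, O. K. OYEWOLE and A. A. MEBAWONDU, A self adaptive method for solving split bilevel variational inequalities problem in Hilbert spaces, *Aust. J. Math. Anal. Appl.*, **20** (2023), No. 1, Art. 4, 20 pp.

[2] K. AOYAMA and F. KOHSAKA, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), Art. 17.

[3] P. BARROS, V. GUIGUES, R. BEHLING and L.-R. SANTOS, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, preprint (2026), arXiv:2601.14451.

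[4] A. CEGIELSKI and R. ZALAS, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, *Numer. Funct. Anal. Optim.*, **34** (2013), pp. 255–283.

[5] Y. CENSOR, A. GIBALI and S. REICH, Algorithms for the split variational inequality problem, *Numer. Algorithms*, **59** (2012), pp. 301–323.

[6] A. GIBALI, S. REICH and R. ZALAS, Outer approximation methods for solving variational inequalities in Hilbert space, *Optimization*, **66** (2017), pp. 417–437.

[7] B. S. HE, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), pp. 69–76.

[8] G. LÓPEZ, V. MARTÍN-MÁRQUEZ, F. WANG and H.-K. XU, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems*, **28** (2012), 085004.

[9] P.-E. MAINGÉ, A hybrid extragradient-viscosity method for monotone operators and fixed point problems, *SIAM J. Control Optim.*, **47** (2008), pp. 1499–1515.

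[10] P.-E. MAINGÉ, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), pp. 899–912.

[11] N. H. MINH, L. H. M. VAN and T. V. ANH, An algorithm for a class of bilevel variational inequality with split variational inequality and fixed point problem constraints, *Acta Math. Vietnam.*, doi:10.1007/s40306-020-00389-9.

[12] G. J. MINTY, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), pp. 341–346.

[13] S. SAEJUNG and P. YOTKAEW, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), pp. 742–750.

[14] N. Z. SHOR, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[15] E. SULAVER, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, preprint (2026), arXiv:2612.09454.

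[16] P. T. VUONG, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, *J. Optim. Theory Appl.*, **176** (2018), pp. 399–409.

[17] I. YAMADA, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, pp. 473–504.

[18] J. YANG and H. LIU, A modified projected gradient method for monotone variational inequalities, *J. Optim. Theory Appl.*, **179** (2018), pp. 197–211.
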